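# Exact Covariance Steering under Chance Constraints: Losslessness, Approximation and Hardness for Affine Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies affine policies that steer an $n$-dimensional discrete-time linear Gaussian system exactly to a prescribed Gaussian distribution, under half-space chance constraints that are not linearized. We first prove that the standard covariance relaxation remains lossless when the state covariances are positive definite, with no constraint qualification and no invertibility of the dynamics. We then give a global guarantee for the resulting nonconvex problem. For a controllable system with a strictly feasible mean trajectory, an explicitly bounded number of semidefinite programs yields a policy that meets all constraints exactly and costs, up to any tolerance, no more than the best affine policy with $(1+\delta)\sqrt{n+1}$ times larger safety margins, whenever the latter exists. Here $\delta\in(0,1]$ is arbitrary. Finally, we show that no convex set of mean trajectories achieves a factor below $\sqrt n$ in general, and that achieving a factor independent of $n$ is NP-hard.

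## I. Introduction

Covariance control goes back to Hotz and Skelton [1], who assigned the steady-state covariance of a linear system by feedback. The finite-horizon problem, known as Covariance Steering (CS), was treated in continuous time in [2] and in discrete time in [3]. Chance constraints were added in [4]. With feedback on the state history they become second-order cone constraints, but the terminal condition $\Sigma_N=\Sigma_f$ is nonconvex. It is therefore weakened in [4] to $\Sigma_N\preceq\Sigma_f$.

A second approach uses the covariances as decision variables and relaxes their propagation to a linear matrix inequality (LMI) [5]–[7]. The terminal equality is then linear, but the chance constraints are nonconvex. Rapakoulias and Tsiotras [8] replace them with tangents at reference values chosen by the user. Their main result [8, Theorem 3] is that the relaxation of this linearized problem is lossless. The proof needs invertible system matrices, invertible state covariances and Lagrange multipliers. It does not bound what the linearization loses, and a fixed reference can make a feasible problem infeasible [10].

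Later work treats the exact chance constraints by local methods, namely the convex-concave procedure [9] and sequential convex programming on Cholesky factors [10]. The closest global result is due to Kumagai and Oguri [11]. They show that an optimal history-dependent affine policy can be realized by memoryless state feedback, provided that every constraint stays satisfied when the covariances decrease. Together with [4], this solves the problem with a terminal inequality. A terminal equality does not have this monotonicity. We know of no global guarantee for the exact chance constraints combined with the terminal equality of [8, Theorem 3].

This paper makes three contributions to that problem, all for Gaussian noise and affine policies.

First, we extend [8, Theorem 3] to the exact chance constraints. Every feasible point of the relaxation with positive definite state covariances is dominated by a deterministic state feedback that has the same state covariances (Theorem 1). Neither multipliers nor invertible dynamics are needed.

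Second, assuming controllability and a strictly feasible mean trajectory, we compute reference values for which the semidefinite program (SDP) of [8] has a global guarantee (Theorem 2 and Corollary 1). Up to any tolerance, it does as well as every affine policy that keeps $(1+\delta)\sqrt{n+1}$ times the required number of standard deviations from each constraint. This factor does not depend on the horizon, the number of inputs or the number of constraints.

Third, we show that some loss is unavoidable. The best worst-case factor for a convex set of mean trajectories lies between $\sqrt n$ and $\sqrt{n+1}$ (Theorems 3 and 4). When $n$ is part of the input, every constant factor is NP-hard to achieve (Theorem 5).

## II. Problem Statement

Consider the system

$$x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\qquad k=0,\dots,N-1, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$ and $w_k\in\mathbb R^q$. Write $x_0=\mu_{\rm in}+\Sigma_{\rm in}^{1/2}w_{-1}$, and let $\omega=(w_{-1},w_0,\dots,w_{N-1})$ be a standard Gaussian vector. The target is $x_N\sim\mathcal N(\mu_f,\Sigma_f)$ with $\Sigma_f\succ0$. The cost is

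$$J=\mathbb E\sum_{k=0}^{N-1}\big(x_k^\top Q_kx_k+u_k^\top R_ku_k\big),\qquad Q_k\succeq0,\quad R_k\succ0 .$$

A policy is *affine* if each $u_k$ is an affine function of $w_{-1},\dots,w_{k-1}$ and of a finite-dimensional standard Gaussian vector $\zeta$ independent of $\omega$. This includes affine feedback on the state or its history, with or without Gaussian randomization. The trajectory $\xi=(x_0,\dots,x_N,u_0,\dots,u_{N-1})$ is then Gaussian. If it has mean $m$ and covariance $Z$, then $J=m^\top Hm+\operatorname{tr}(HZ)$, where

$$H=\operatorname{blkdiag}(Q_0,\dots,Q_{N-1},0,R_0,\dots,R_{N-1}).$$

The chance constraints are

$$\mathbb P(a_j^\top\xi\le b_j)\ge1-\alpha_j,\qquad j=1,\dots,r, \tag{2}$$

where $0<\alpha_j<1/2$ and each $a_j^\top\xi$ involves a single state $x_k$ or a single input $u_k$. Let $z_j>0$ be the standard normal quantile of level $1-\alpha_j$, and put

$$g_j=z_ja_j,\qquad \sigma_j=(g_j^\top Zg_j)^{1/2},\qquad h_j(m)=b_j-a_j^\top m .$$

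Then (2) is equivalent to the case $c=1$ of

$$c\,\sigma_j\le h_j(m),\qquad j=1,\dots,r. \tag{3}$$

For $c\ge1$, let $\mathrm P(c)$ be the problem of minimizing $J$ over affine policies subject to $x_N\sim\mathcal N(\mu_f,\Sigma_f)$ and (3). Denote its value by $J^\star(c)$, with $J^\star(c)=\infty$ if it is infeasible. The problem of interest is $\mathrm P(1)$. In $\mathrm P(c)$, every safety margin is multiplied by $c$.

## III. Lossless Covariance Steering

Let $\mu_k,v_k$ be the means of $x_k,u_k$, and let $\Sigma_k=\operatorname{Cov}(x_k)$, $U_k=\operatorname{Cov}(u_k,x_k)$ and $Y_k=\operatorname{Cov}(u_k)$. The relaxation of [5]–[8] is

$$\min\ \sum_{k=0}^{N-1}\Big(\operatorname{tr}(Q_k\Sigma_k)+\operatorname{tr}(R_kY_k)+\mu_k^\top Q_k\mu_k+v_k^\top R_kv_k\Big) \tag{4a}$$

subject to the chance constraints and, for $k=0,\dots,N-1$,

$$\mu_{k+1}=A_k\mu_k+B_kv_k, \tag{4b}$$

$$\Sigma_{k+1}=A_k\Sigma_kA_k^\top+B_kU_kA_k^\top+A_kU_k^\top B_k^\top+B_kY_kB_k^\top+D_kD_k^\top, \tag{4c}$$

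$$\begin{bmatrix}\Sigma_k&U_k^\top\\U_k&Y_k\end{bmatrix}\succeq0, \tag{4d}$$

$$(\mu_0,\Sigma_0)=(\mu_{\rm in},\Sigma_{\rm in}),\qquad(\mu_N,\Sigma_N)=(\mu_f,\Sigma_f). \tag{4e}$$

Each $\sigma_j^2$ is a nondecreasing linear function of a single $\Sigma_k$ or $Y_k$.

The moments of every affine policy satisfy (4b)–(4d). Conversely, by induction on $k$, every solution of (4b)–(4e) gives the moments of

$$u_k=v_k+U_k\Sigma_k^\dagger(x_k-\mu_k)+\zeta_k,\qquad \zeta_k\sim\mathcal N(0,\,Y_k-U_k\Sigma_k^\dagger U_k^\top), \tag{5}$$

where the $\zeta_k$ are independent of each other and of $\omega$ [5], [7]. Thus (4) with the constraints (3) has value $J^\star(c)$.

The SDP of [8] replaces $\sigma_j\le h_j(m)$ with the stronger, linear condition

$$\frac{\sigma_j^2}{2\bar\sigma_j}+\frac{\bar\sigma_j}{2}\le h_j(m). \tag{6}$$

We allow a separate reference value $\bar\sigma_j>0$ for each constraint. Losslessness means that the noise $\zeta_k$ in (5) is not needed.

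**Theorem 1.** *Consider (4) with either the exact constraints (3) or the linearized constraints (6). Take a feasible point with $\Sigma_k\succ0$ for $k=0,\dots,N-1$.*

*(a) There are gains $K_k$ such that $u_k=v_k+K_k(x_k-\mu_k)$ produces the same $\mu_k$ and $\Sigma_k$ at all times, and $K_k\Sigma_kK_k^\top\preceq Y_k$. This policy is feasible and has no larger cost.*

*(b) If the point is a local minimizer, then $Y_k=U_k\Sigma_k^{-1}U_k^\top$ at every $k$ for which $A_k$ is invertible.*

*Proof.* Fix $k$ and drop it from the notation. Suppose first that $A$ is invertible, and put

$$\hat B=A^{-1}B,\qquad F=I+U\Sigma^{-1}\hat B,\qquad \Xi=Y-U\Sigma^{-1}U^\top\succeq0 .$$

We use the following standard fact [12]. If $(\mathsf A,\mathsf B)$ is stabilizable in the continuous-time sense and $\Xi\succeq0$, then $\mathsf A^\top P+P\mathsf A-P\mathsf B\mathsf B^\top P+\Xi=0$ has a solution $P\succeq0$.

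Take $\mathsf A=-F^\top$ and $\mathsf B=\hat B^\top\Sigma^{-1/2}$. If $\mathsf B^\top y=0$, then $\hat By=0$ and $\mathsf A^\top y=-y$. Every uncontrollable eigenvalue therefore equals $-1$, and the pair is stabilizable. Hence some $P\succeq0$ satisfies

$$FP+PF^\top+P\hat B^\top\Sigma^{-1}\hat BP=\Xi. \tag{7}$$

Set $K=(U+P\hat B^\top)\Sigma^{-1}$. Expanding and using (7) gives

$$U':=K\Sigma=U+P\hat B^\top,\qquad Y':=K\Sigma K^\top=Y-2P. \tag{8}$$

Replacing $(U,Y)$ with $(U',Y')$ changes the right-hand side of (4c) by

$$BPB^\top+BPB^\top-2BPB^\top=0 .$$

So $K$ produces the same next covariance, and $Y'\preceq Y$.

If $A$ is singular, apply this construction to $A_\tau=A+\tau I$ for small $\tau>0$. It gives $K_\tau$ with $K_\tau\Sigma K_\tau^\top\preceq Y$ and

$$(A_\tau+BK_\tau)\Sigma(A_\tau+BK_\tau)^\top=\begin{bmatrix}A_\tau&B\end{bmatrix}\begin{bmatrix}\Sigma&U^\top\\U&Y\end{bmatrix}\begin{bmatrix}A_\tau&B\end{bmatrix}^\top .$$

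The $K_\tau$ are bounded because $\Sigma\succ0$. Any limit point as $\tau\to0$ has the required properties. Doing this at every $k$ proves (a), since decreasing $Y_k$ increases neither the cost nor any $\sigma_j$.

For (b), suppose that $\Xi\ne0$. Then $P\ne0$ by (7). For $0<\tau\le1$, the pair $(1-\tau)(U,Y)+\tau(U',Y')$ satisfies (4c), (4d) and the chance constraints. It lowers the cost by $2\tau\operatorname{tr}(RP)>0$, which contradicts local minimality. ∎

**Remark.** The gain $U_k\Sigma_k^\dagger$ used in [11] discards the noise in (5). This can shrink the later covariances and so violate a terminal equality, whereas (8) preserves them. A one-step problem with both covariances fixed appears in [6]. The additional point here is the matrix inequality $Y'\preceq Y$. It makes (a) valid for any cost and further constraint functions that do not involve $U_k$ and are nondecreasing in $Y_k$. The hypothesis $\Sigma_k\succ0$ cannot simply be dropped: the system $x_1=x_0+u_0$ with $x_0=0$ needs randomization to reach a positive variance.

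## IV. Constrained Covariance Steering with a Global Guarantee

Theorem 1 leaves the nonconvexity of (3) in place. To handle it, we work with whole trajectories. Define

$$\Pi\xi=(x_0,\ x_1-A_0x_0-B_0u_0,\ \dots,\ x_N-A_{N-1}x_{N-1}-B_{N-1}u_{N-1}),\qquad E\xi=x_N,$$

and $\Omega=\operatorname{blkdiag}(\Sigma_{\rm in}^{1/2},D_0,\dots,D_{N-1})$. Let $\mathcal M$ be the affine set of vectors $m$ with $\Pi m=(\mu_{\rm in},0,\dots,0)$ and $Em=\mu_f$. Let $\mathcal A$ be the affine set of matrices $\Phi$ with $\Pi\Phi=\Omega$ whose rows for $u_k$ vanish in the columns for $w_k,\dots,w_{N-1}$. The affine policies with terminal mean $\mu_f$ are exactly

$$\xi=m+\Phi\omega+\Psi\zeta,\qquad m\in\mathcal M,\quad\Phi\in\mathcal A,\quad\Pi\Psi=0. \tag{9}$$

Their covariance is $Z=\Phi\Phi^\top+\Psi\Psi^\top$.

**Assumption 1.** The system is controllable over the horizon, that is, $E(\ker\Pi)=\mathbb R^n$. Some $m^\circ\in\mathcal M$ satisfies $h_j(m^\circ)>0$ for all $j$.

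Under this assumption, scaling a right inverse of $E$ on $\ker\Pi$ gives a number $\kappa\ge1$ and a matrix $\Psi^\circ$ with

$$\Pi\Psi^\circ=0,\qquad E\Psi^\circ=\kappa^{-1}\Sigma_f^{1/2},\qquad\|\Psi^{\circ\top}g_j\|\le h_j(m^\circ)\quad\text{for all }j. \tag{10}$$

Put $J^\circ=m^{\circ\top}Hm^\circ+\operatorname{tr}(\Psi^{\circ\top}H\Psi^\circ)>0$. Fix a cost level $\gamma\ge0$ and tolerances $\varepsilon>0$ and $\delta\in(0,1]$, and set

$$c=(1+\delta)\sqrt{n+1},\qquad\theta=\min\{\delta/4,\ \varepsilon/J^\circ\},\qquad\eta=\theta^2/\kappa^2,\qquad\beta=\delta^2/32 .$$

Let $\mathcal C_0$ be the convex set of triples $(m,\Phi,Z)$ such that

$$\begin{gathered}m\in\mathcal M,\qquad\Phi\in\mathcal A,\qquad Z\succeq\Phi\Phi^\top,\qquad\Pi Z=\Omega\Phi^\top,\qquad EZE^\top=\Sigma_f,\\ m^\top Hm+\operatorname{tr}(HZ)\le\gamma,\qquad c\,\|\Phi^\top g_j\|\le h_j(m)\quad\text{for all }j .\end{gathered} \tag{11}$$

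This set is compact. Indeed, the cost bounds the input parts of $m$ and $Z$, while $\Pi m$ and $\Pi Z\Pi^\top=\Omega\Omega^\top$ are fixed. Since $\xi$ is a linear function of $\Pi\xi$ and the inputs, $m$ and $Z$ are bounded, and hence so is $\Phi$.

The last constraints in (11) limit the response to $\omega$, but not the randomized part $Z-\Phi\Phi^\top$. We will add convex constraints that limit the portion of this part needed to reach $\Sigma_f$. For $T=E\Phi$, define

$$M(T)=(1+\eta)\Sigma_f-TT^\top .$$

On $\mathcal C_0$ we have $\eta\Sigma_f\preceq M(T)\preceq(1+\eta)\Sigma_f$. For $t=0,1,\dots$, run the following procedure.

1. If $\mathcal C_t$ is empty, stop.
2. Maximize $\log\det M(E\Phi)$ over $\mathcal C_t$. Let $T_t$ be the value of $E\Phi$ at a maximizer, and let $M_t=M(T_t)$.
3. If $t\ge1$ and $\log\det M_t\ge\log\det M_{t-1}-\beta$, stop.
4. Form $\mathcal C_{t+1}$ by adding to $\mathcal C_t$ the second-order cone constraints

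$$c\,\big\|M_t^{-1/2}(EZ-T_t\Phi^\top)g_j\big\|\le\sqrt n\,h_j(m),\qquad j=1,\dots,r. \tag{12}$$

By Schur complements, steps 1 and 2 amount to one determinant maximization under LMI constraints, which can be written as an SDP [13]. Throughout, each such program is taken to be solved exactly. The procedure follows the round-or-cut pattern of combinatorial optimization [14]. Inequality (13) below is the analogue of the optimality condition for D-optimal designs [15].

**Lemma 1.** *Every point of $\mathcal C_t$ satisfies, with $T=E\Phi$,*

$$\operatorname{tr}\!\Big(M_t^{-1}\big[M(T)+(T-T_t)(T-T_t)^\top\big]\Big)\le n. \tag{13}$$

*Moreover, each $\mathcal C_t$ contains the triple $(m,\Phi,Z)$ of every policy that is feasible for $\mathrm P(c)$ and has cost at most $\gamma$.*

*Proof.* Put $\Delta=T-T_t$. Since $\mathcal C_t$ is convex, the derivative of $\log\det M(T_t+\tau\Delta)$ at $\tau=0$ is nonpositive. This means that

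$$\operatorname{tr}\big(M_t^{-1}(T_t\Delta^\top+\Delta T_t^\top)\big)\ge0 .$$

As $M(T)+\Delta\Delta^\top=M_t-T_t\Delta^\top-\Delta T_t^\top$, inequality (13) follows.

Now take a policy as in the second claim. Its triple lies in $\mathcal C_0$ by (9) and (3). Suppose that it lies in $\mathcal C_t$, and let $y=x_N-\mu_f-T_t\omega$. Then

$$\mathbb E[yy^\top]=\Sigma_f-TT^\top+\Delta\Delta^\top\preceq M(T)+\Delta\Delta^\top ,$$

so (13) gives $\mathbb E\|M_t^{-1/2}y\|^2\le n$. Also $\mathbb E[y(\xi-m)^\top]=EZ-T_t\Phi^\top$. The Cauchy–Schwarz inequality yields

$$\big\|M_t^{-1/2}(EZ-T_t\Phi^\top)g_j\big\|\le\sqrt n\,\sigma_j\le\sqrt n\,h_j(m)/c .$$

Hence the triple lies in $\mathcal C_{t+1}$. ∎

**Theorem 2.** *Let Assumption 1 hold and let $c=(1+\delta)\sqrt{n+1}$. The procedure stops after at most*

$$2+32\,n\,\delta^{-2}\log(1+\kappa^2/\theta^2) \tag{14}$$

*programs. If it stops at step 1, then $J^\star(c)>\gamma$. If it stops at step 3, its last maximizer yields, by explicit formulas, an affine policy that is feasible for $\mathrm P(1)$ and has cost at most $\gamma+\varepsilon$.*

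*Proof.* The values $\log\det M_t$ lie in an interval of length $n\log(1+1/\eta)$. Every round other than the first and the last lowers this value by more than $\beta$. This gives (14). The claim about step 1 follows from Lemma 1.

Suppose that the procedure stops at step 3, with last maximizer $(m,\Phi,Z)$. Write $T=T_t$, $M=M_t$ and $\Delta=T_t-T_{t-1}$.

*The last two iterates are close.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M_{t-1}^{-1/2}MM_{t-1}^{-1/2}$. The stopping rule gives $\sum_l\log\lambda_l\ge-\beta$. Since $\mathcal C_t\subseteq\mathcal C_{t-1}$, inequality (13) applies with index $t-1$. Together these give

$$\sum_{l=1}^n(\lambda_l-1-\log\lambda_l)+\|M_{t-1}^{-1/2}\Delta\|_F^2\le\beta .$$

All terms are nonnegative, and $\lambda-1-\log\lambda\ge(1-\lambda)^2/2$ for $0<\lambda\le1$. Therefore

$$M\succeq(1-\delta/4)M_{t-1},\qquad\|M_{t-1}^{-1/2}\Delta\|_F\le\delta/4. \tag{15}$$

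*The randomized part.* Define

$$V=Z-\Phi\Phi^\top,\qquad S=EVE^\top=M-\eta\Sigma_f,\qquad\Psi_1=VE^\top M^{-1/2}.$$

By (11), $V\succeq0$ and $\Pi V=0$, so $\Pi\Psi_1=0$. Since $S\preceq M$, the matrix $M^{-1/2}EV^{1/2}$ has norm at most one. Hence

$$\Psi_1\Psi_1^\top\preceq V. \tag{16}$$

Next, $EV=(EZ-T_{t-1}\Phi^\top)-\Delta\Phi^\top$. Using (12) with index $t-1$, together with (11) and (15), we obtain

$$c\,\|\Psi_1^\top g_j\|\le\frac{\sqrt n+\delta/4}{\sqrt{1-\delta/4}}\,h_j(m).$$

Combining this with $c\|\Phi^\top g_j\|\le h_j(m)$ gives

$$\big\|[\Phi\ \ \Psi_1]^\top g_j\big\|\le\frac{\sqrt{n+1}}{c}\,\frac{1+\delta/4}{\sqrt{1-\delta/4}}\,h_j(m)\le(1-\delta/4)\,h_j(m). \tag{17}$$

The last step uses $(1+\delta/4)(1-\delta/4)^{-3/2}\le1+\delta$. This holds at $\delta=0$ and $\delta=1$, and its left-hand side is convex in $\delta$.

*The terminal covariance.* The responses $\Phi$ and $\Psi_1$ produce the terminal covariance $TT^\top+SM^{-1}S=\Sigma_f-S'$, where

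$$S':=S-SM^{-1}S=\eta\Sigma_f-\eta^2\Sigma_fM^{-1}\Sigma_f,\qquad0\preceq S'\preceq\eta\Sigma_f. \tag{18}$$

The lower bound in (18) follows from $0\preceq S\preceq M$. Put $\Psi_2=\kappa\Psi^\circ\Sigma_f^{-1/2}(S')^{1/2}$. By (10) and (18),

$$\Pi\Psi_2=0,\qquad E\Psi_2=(S')^{1/2},\qquad\Psi_2\Psi_2^\top\preceq\theta^2\Psi^\circ\Psi^{\circ\top}. \tag{19}$$

Consider the policy

$$\xi=\bar m+\Phi\omega+[\Psi_1\ \ \Psi_2]\zeta,\qquad\bar m=(1-\theta)m+\theta m^\circ .$$

It has the form (9), and its terminal distribution is exactly $\mathcal N(\mu_f,\Sigma_f)$. By (10), (17), (19) and $\theta\le\delta/4$, it satisfies

$$\sigma_j\le(1-\theta)h_j(m)+\theta h_j(m^\circ)=h_j(\bar m).$$

Finally, (16), (19) and convexity of the mean cost bound its cost by

$$m^\top Hm+\operatorname{tr}(HZ)+\theta J^\circ\le\gamma+\varepsilon .\qquad∎$$

**Corollary 1.** *Let Assumption 1 hold and let $c=(1+\delta)\sqrt{n+1}$. Suppose that $J^\star(c)\le\bar\gamma$ for a known $\bar\gamma\ge\varepsilon$. Then $1+\lceil\log_2(\bar\gamma/\varepsilon)\rceil$ runs of the procedure produce reference values $\bar\sigma_j>0$ for which the SDP (4), (6) is feasible, with value*

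$$J^\star(1)\le J_{\rm SDP}\le J^\star(c)+2\varepsilon .$$

*This value is attained by a policy (5) that is feasible for $\mathrm P(1)$. If $\Sigma_{\rm in}\succ0$ and $D_kD_k^\top\succ0$ for all $k$, the policy can be taken to be a deterministic state feedback.*

*Proof.* The run with $\gamma=\bar\gamma$ returns a policy. Bisect $[0,\bar\gamma]$, keeping a lower endpoint that is at most $J^\star(c)$ and an upper endpoint at which a policy was returned. When the interval has length at most $\varepsilon$, that policy costs at most $J^\star(c)+2\varepsilon$.

Let $\bar m$ be its mean, and set $\bar\sigma_j=h_j(\bar m)\ge\theta h_j(m^\circ)>0$. At $m=\bar m$, condition (6) is equivalent to $\sigma_j\le h_j(\bar m)$. The moments of the policy are therefore feasible for the SDP, which gives the upper bound.

The SDP has compact sublevel sets because $R_k\succ0$, so its value is attained. Since (6) implies $\sigma_j\le h_j(m)$, the corresponding policy (5) is feasible for $\mathrm P(1)$. Under the last hypothesis, (4c)–(4e) give $\Sigma_k\succ0$, and Theorem 1 applies. ∎

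The factor $\sqrt{n+1}$ also bounds how far the problem is from being convex. For any $c\ge1$, let $\mathcal V(c)$ be the set of mean trajectories of policies feasible for $\mathrm P(c)$. The next result does not need Assumption 1. The weights in its proof are a regularized form of the Student-$t$ weights used to estimate location and scatter [16].

**Theorem 3.** *For every instance of the problem in Section II,*

$$\operatorname{conv}\mathcal V(\sqrt{n+1})\subseteq\mathcal V(1).$$

*Proof.* Let $m=\sum_i\vartheta_im_i$ be a finite convex combination of points of $\mathcal V(\sqrt{n+1})$. Let $\Gamma_i=[\Phi_i\ \ \Psi_i]$ be corresponding responses, padded with zero columns to a common size. The matrices $T_i=E\Gamma_i$ satisfy $T_iT_i^\top=\Sigma_f$.

For an arbitrary $\eta>0$, minimize over $M\succ0$ and $T$ the function

$$\log\det M+\eta\operatorname{tr}(M^{-1}\Sigma_f)+(2n+2)\sum_i\vartheta_i\log(n+2+\rho_i^2),$$

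where $\Delta_i=T_i-T$ and $\rho_i=\|M^{-1/2}\Delta_i\|_F$. The sum of the first two terms is bounded below and tends to infinity as $M$ leaves every compact subset of the positive definite cone. The last term is nonnegative and, for $M$ in a compact set, tends to infinity with $T$. A minimizer therefore exists.

Put $\pi_i=(2n+2)/(n+2+\rho_i^2)$. Stationarity in $T$ and $M$ gives

$$\sum_i\vartheta_i\pi_i\Delta_i=0,\qquad S:=\sum_i\vartheta_i\pi_i\Delta_i\Delta_i^\top=M-\eta\Sigma_f. \tag{20}$$

In particular, $\sum_i\vartheta_i\pi_i\rho_i^2=\operatorname{tr}(M^{-1}S)\le n$. Since $\pi_i(n+2+\rho_i^2)=2n+2$, it follows that $a:=\sum_i\vartheta_i\pi_i\ge1$. Define

$$\Gamma=\frac1a\sum_i\vartheta_i\pi_i\Gamma_i,\qquad\Psi=\frac1{\sqrt a}\sum_i\vartheta_i\pi_i\Gamma_i\Delta_i^\top M^{-1/2}.$$

The matrix $\Gamma$ is a convex combination of the $\Gamma_i$. Since $\Pi\Gamma_i$ does not depend on $i$, (20) gives $\Pi\Psi=0$. Hence $[\Gamma\ \ \Psi]$ is the response of an affine policy.

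Again by (20),

$$E\Gamma=T,\qquad E\Psi=a^{-1/2}SM^{-1/2},\qquad\Sigma_f=TT^\top+S/a .$$

The terminal covariance is thus $\Sigma_f-(S-SM^{-1}S)/a$. As in (18), it lies between $(1-\eta)\Sigma_f$ and $\Sigma_f$.

For every vector $g$, the triangle inequality and $a\ge1$ give

$$\big\|[\Gamma\ \ \Psi]^\top g\big\|\le\sum_i\vartheta_i\pi_i\sqrt{1+\rho_i^2}\,\|\Gamma_i^\top g\|\le\sqrt{n+1}\sum_i\vartheta_i\|\Gamma_i^\top g\|. \tag{21}$$

The second step uses $n+2+\rho_i^2\ge2\sqrt{(n+1)(1+\rho_i^2)}$. For $g=g_j$, the right-hand side is at most $\sum_i\vartheta_ih_j(m_i)=h_j(m)$.

Inequality (21) also bounds $[\Gamma\ \ \Psi]$ uniformly in $\eta$. Any limit point as $\eta\to0$, combined with the mean $m$, is feasible for $\mathrm P(1)$. ∎

## V. Worst-case Examples and Run-time Analysis

Both lower bounds come from one example. Fix $c\ge1$, an integer $L\ge1$, a power of two $\ell\ge L$, and $0<\tau<1/(1+4Lc)$. Let $G\in\{\pm1\}^{L\times\ell}$ consist of $L$ rows of a Hadamard matrix of order $\ell$, so that $\|Gy\|^2\le\ell\|y\|^2$ for all $y$. Consider the system with state in $\mathbb R^L$, horizon $N=L+1$ and dynamics

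$$x_1=x_0+\tau G\lambda,\qquad x_{k+1}=x_k+e_k(\nu_k+w_k),\quad k=1,\dots,L, \tag{22}$$

where $e_k$ is the $k$th unit vector and $w_k$ is scalar.

The inputs at time $0$ are $\lambda\in\mathbb R^\ell$ and a vector $\lambda'\in\mathbb R^\ell$ that does not enter the dynamics. The input at time $k\ge1$ is the scalar $\nu_k$. Unused inputs can be appended to make the input dimension constant. The initial and target distributions are $\mathcal N(0,\tau^4I)$ and $\mathcal N(0,(1+\tau^2)I)$. We impose chance constraints with $z_j=1$ on the inequalities

$$\pm\lambda_a\le\lambda'_a\quad(a=1,\dots,\ell),\qquad\pm\nu_k\le4Lc\tau^2\quad(k=1,\dots,L).$$

Write $s=\mathbb E\lambda'$, and let $\operatorname{sd}$ denote standard deviation.

**Lemma 2.** *(a) For each $a\in\{1,\dots,\ell\}$, some policy is feasible for $\mathrm P(c)$ and has $\lambda'=ce_a$ almost surely. Its state covariances are positive definite.*

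*(b) Every policy feasible for $\mathrm P(1)$ has $s\ge0$ and*

$$\|s\|^2\ge\frac L\ell\big(1-\tau(1+4Lc)\big)^2. \tag{23}$$

*Proof.* Let $y_k$ and $f_k$ be the $k$th components of $x_1$ and $x_N$. Then $f_k=y_k+\nu_k+w_k$, and $f_k$ is known from time $k+1$ on.

(a) Take $\lambda'=ce_a$ and $\lambda=\zeta e_a$ with a scalar $\zeta$. The constraints at time $0$ hold with margin $c$, and $\operatorname{sd}(y_k)=\tau\sqrt{1+\tau^2}$ for every $k$.

We choose zero-mean inputs $\nu_k$ inductively, so that $\operatorname{sd}(y_k+\nu_k)=\tau$ and the $f_k$ are uncorrelated with variance $1+\tau^2$. Let $\hat y_k$ be the orthogonal projection of $y_k$ onto the span of $f_1,\dots,f_{k-1}$. For $l<k$,

$$|\operatorname{Cov}(y_k,f_l)|=|\operatorname{Cov}(y_k,y_l+\nu_l)|\le\tau^2\sqrt{1+\tau^2}.$$

Hence $\operatorname{sd}(\hat y_k)\le\sqrt L\,\tau^2<\tau$, and we may set

$$\nu_k=\tau\,\frac{y_k-\hat y_k}{\operatorname{sd}(y_k-\hat y_k)}-y_k .$$

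This input is causal and affine, and it continues the induction. Moreover,

$$\operatorname{sd}(\nu_k)\le\operatorname{sd}(\hat y_k)+\big|\tau-\operatorname{sd}(y_k-\hat y_k)\big|\le2\sqrt L\,\tau^2+\tau^3/2\le4L\tau^2 .$$

So the constraints on $\nu_k$ hold with margin $c$.

For $k\ge1$, the components of $x_k$ are $f_1,\dots,f_{k-1},y_k,\dots,y_L$. We have $\operatorname{Cov}(y)\succeq\tau^4I$, and each $f_l$ contains a noise term independent of $y$, $\nu_l$ and $f_1,\dots,f_{l-1}$. The state covariances are therefore positive definite.

(b) Adding the two constraints on $\lambda_a$ gives

$$2\operatorname{sd}(\lambda_a)\le\operatorname{sd}(\lambda_a-\lambda_a')+\operatorname{sd}(\lambda_a+\lambda_a')\le2s_a .$$

Likewise, $\operatorname{sd}(\nu_k)\le4Lc\tau^2$. Since $w_k$ is independent of $y_k+\nu_k$, the terminal equality forces $\operatorname{sd}(y_k+\nu_k)=\tau$. The triangle inequality then gives

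$$\tau\operatorname{sd}\big((G\lambda)_k\big)\ge\tau-\tau^2-4Lc\tau^2 .$$

Squaring and summing over $k$ proves (23), because

$$\sum_k\operatorname{sd}\big((G\lambda)_k\big)^2\le\ell\sum_a\operatorname{sd}(\lambda_a)^2\le\ell\|s\|^2 .\qquad∎$$

**Theorem 4.** *For every $n\ge2$ and $1\le c<\sqrt n$, there is an instance with state dimension $n$ in which no convex set $\mathcal K$ satisfies $\mathcal V(c)\subseteq\mathcal K\subseteq\mathcal V(1)$.*

*Proof.* Take $L=n$ and $\tau$ so small that $c<\sqrt n\,(1-\tau(1+4nc))$. The average of the $\ell$ mean trajectories in Lemma 2(a) has $\|s\|^2=c^2/\ell$. This violates (23), so the average is not in $\mathcal V(1)$. ∎

We turn to computational cost. Let $d=(N+1)n+Np$ and $d'=n+Nq$. The $t$th program of Section IV has $O(d^2+dd')$ variables, LMIs of order $O(d+d')$, and $(t+1)r$ second-order cone constraints. These programs have polynomial size, though they are larger than the SDP (4), (6), whose size is linear in $N$ and $r$. By (14), their number depends only logarithmically on $\kappa$ and $J^\circ/\varepsilon$.

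The guarantee of Theorem 2 compares with $J^\star(c)$ rather than $J^\star(1)$, and it promises no policy when $\mathrm P(c)$ is infeasible. The last result shows that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time method gives this guarantee with a constant $c$.

**Theorem 5.** *Fix an integer $c\ge1$, and let $n$ be part of the input. It is NP-hard to distinguish instances in which $\mathrm P(c)$ is feasible from instances in which $\mathrm P(1)$ is infeasible. This holds even when $A_k=I$, $\Sigma_{\rm in}\succ0$, only the inputs are constrained, all $z_j=1$, the remaining data are rational, Assumption 1 holds, and the horizon depends only on $c$.*

*Proof.* We use the hardness of Label Cover [17], [18], with the usual list-decoding argument. An instance consists of a bipartite graph with sides $\mathcal I,\mathcal J$ and no isolated vertices, and a map $\phi_e:\{1,\dots,L\}\to\{1,\dots,L\}$ for each edge $e$. A labeling of the vertices satisfies $e=(i,i')$, with $i\in\mathcal I$ and $i'\in\mathcal J$, if $\phi_e$ maps the label of $i$ to the label of $i'$. For a sufficiently large constant $L=L(c)$, it is NP-hard to distinguish the following cases:

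- some labeling satisfies every edge;
- every labeling satisfies less than a $1/(4c^2)$ fraction of the edges.

By duplicating labels, we may assume that $L$ is a power of two.

Take $\ell=L$ and $\tau=1/(2+8Lc)$. Run one copy of the example (22) for each $i\in\mathcal I$, in parallel and with independent noises. Thus $n=L|\mathcal I|$, $\Sigma_{\rm in}=\tau^4I$ and $\Sigma_f=(1+\tau^2)I$. Let $Q_k=0$ and $R_k=I$.

At time $0$, add inputs $\lambda''_{i',b}$ that do not enter the dynamics, one for each $i'\in\mathcal J$ and each label $b$. Add chance constraints with $z_j=1$ on

$$\sum_a\lambda'_{i,a}\le c,\qquad\sum_b\lambda''_{i',b}\le c,\qquad\sum_{a:\,\phi_e(a)=b}\lambda'_{i,a}\le\lambda''_{i',b}, \tag{24}$$

for all vertices, edges $e=(i,i')$ and labels $b$.

The construction has polynomial size. The system is controllable through the inputs $\nu_k$. The mean inputs $\lambda=0$, $\nu=0$, $\lambda'_{i,a}=1/(4L^2)$ and $\lambda''_{i',b}=1/(2L)$ satisfy every inequality strictly, so Assumption 1 holds.

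Suppose that some labeling satisfies every edge. In copy $i$, use the policy of Lemma 2(a) for the label of $i$, with independent randomization in different copies. Set $\lambda''_{i',b}=c$ if $b$ is the label of $i'$, and $\lambda''_{i',b}=0$ otherwise. All inputs in (24) are deterministic and the inequalities hold. Hence $\mathrm P(c)$ is feasible, with cost at most $(c^2+2)(|\mathcal I|+|\mathcal J|)$.

Conversely, suppose that $\mathrm P(1)$ is feasible. Then (24) holds for the means $s_{i,a}=\mathbb E\lambda'_{i,a}$ and $s'_{i',b}=\mathbb E\lambda''_{i',b}$. The proof of Lemma 2(b) applies to each copy, even if the policy couples the copies. It gives $s_{i,a}\ge0$ and $\sum_as_{i,a}^2\ge1/4$. Since $\sum_as_{i,a}\le c$, some label $a(i)$ has $s_{i,a(i)}\ge1/(4c)$. Assign this label to $i$.

For $i'\in\mathcal J$, the numbers $s'_{i',b}$ are nonnegative and sum to at most $c$. The list $\{b:s'_{i',b}\ge1/(4c)\}$ therefore has at most $4c^2$ elements. By (24), it contains $\phi_e(a(i))$ for every edge $e=(i,i')$. Assign to $i'$ the element of its list that satisfies the most incident edges. The resulting labeling satisfies at least a $1/(4c^2)$ fraction of all edges. Thus $\mathrm P(1)$ is infeasible in the second case. ∎

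**Remark.** The feasible policies used in Theorems 4 and 5 have positive definite state covariances. By Theorem 1, both results therefore also hold for deterministic state feedback, the class considered in [8]. With $c=1$, Theorem 5 shows that deciding feasibility under the exact chance constraints and a terminal equality is NP-hard, whereas the problem with a terminal inequality has a convex formulation [4], [11].
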